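# Instance-optimality in Probability for Sparse Matrices with an ℓ₁-Minimization Decoder

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider an $n\times N$ matrix $\Phi$ with independent entries, each equal to $0$ with probability $1-p$ and to $\pm1/\sqrt{pn}$ with probability $p/2$ apiece. A vector $x\in\mathbb R^N$ is encoded by $\Phi x$ and decoded by choosing any $\bar x$ of smallest $\ell_1$-norm with $\Phi\bar x=\Phi x$. Let $\sigma_k(x)$ be the $\ell_2$ error of best $k$-term approximation. We prove that if $C\ln^2N\le n\le\sqrt N$ and $pn\ge C\ln N$, then for each $x$, with probability at least $1-1/N$,

$$\|x-\bar x\|_2\le C\sigma_k(x),\qquad \|x-\bar x\|_\infty\le C\sqrt p\,\sigma_k(x),\qquad k\le an/\ln N .$$

Thus $O(\ln N)$ nonzero entries per column make $\ell_1$-minimization instance-optimal in probability in $\ell_2$ for the largest possible range of $k$. They also give it the coordinatewise accuracy of CountSketch. This density is sharp. At this density the Restricted Isometry Property and the $\ell_2$ null space property, on which earlier proofs rest, both fail. We obtain the same bounds for all $N\ge n^{1+\gamma}$, either by placing the entries in blocks or by penalizing the residual. The proof combines linear programming duality with Pajor's lemma on shattered sets.

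## 1 Introduction

In compressed sensing, a long vector $x\in\mathbb R^N$ is known only through $n\ll N$ linear measurements $y=\Phi x$. A decoder turns $y$ into an approximation $\bar x$, and the standard choice is

$$\bar x\in\operatorname*{argmin}_{\Phi z=y}\|z\|_1. \tag{1.1}$$

Here $\|\cdot\|_q$ is the $\ell_q$-norm. The benchmark for the error is

$$\sigma_k(x):=\min\{\|x-z\|_2:\ z\text{ has at most $k$ nonzero coordinates}\}. \tag{1.2}$$

Cohen, Dahmen and DeVore [4] showed that $\|x-\bar x\|_2\le C\sigma_k(x)$ cannot hold for all $x$ unless $n$ is comparable to $N$. It can, however, hold for each $x$ with high probability on the draw of a random $\Phi$. This is called *instance-optimality in probability* of order $k$. The best order one can have is $k\asymp n/\ln(N/n)$, the *large range*.

Wojtaszczyk [20] proved that the decoder (1.1) reaches the large range for Gaussian matrices. DeVore, Petrova and Wojtaszczyk [5] did so for Bernoulli matrices, and for all symmetric entries that satisfy a concentration of measure property. Heavier tails, under moment and small-ball hypotheses, were treated in [8, 10, 12]. These results combine a mapping property of the $\ell_1$ ball, as in [14], with an estimate that is uniform in $x$. The uniform estimate forces

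$$\|h\|_2\le Ck^{-1/2}\|h\|_1,\qquad h\in\ker\Phi . \tag{1.3}$$

All of these matrices are dense. Sparse matrices are much cheaper to store, apply and update, and much is known about them. With $O(\ln N)$ nonzero entries per column, (1.1) is instance-optimal in $\ell_1$ [2]; see also [6]. Matrices this sparse are also instance-optimal in probability in $\ell_2$ when they are paired with specially designed decoders [3, 9, 15]. The first of these schemes, CountSketch [3], even controls every coordinate of the error.

The $\ell_2$ theory of (1.1), on the other hand, meets an obstruction. A matrix with the Restricted Isometry Property in the large range must have dense columns [16]. Kernels of sparse random matrices violate (1.3); see [11] and Section 6. To our knowledge, it has remained open whether (1.1) is nevertheless instance-optimal in probability in $\ell_2$ for these matrices.

We show that it is. For the sparse Bernoulli matrices of the abstract, with $pn\asymp\ln N$, Theorem 4.4 gives

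$$\|x-\bar x\|_2\le C\sigma_k(x),\qquad \|x-\bar x\|_\infty\le C\sqrt{\frac{\ln N}{n}}\,\sigma_k(x),\qquad k\le \frac{an}{\ln N}. \tag{1.4}$$

The first bound holds with the same constant for every larger density, up to the Bernoulli case $p=1$. Both bounds hold for every minimizer in (1.1).

Since (1.3) is false, we have to show that the minimizer avoids the spiky vectors in the kernel. We confine the error to a cube, and ask what it costs to push one coordinate to a face of that cube. The cost depends on the signs in one column. If it is small for a noticeable fraction of the sign patterns, Pajor's lemma shows that on a random half of the column's support it is, with noticeable probability, small for *all* patterns. Duality and the exchangeability of the rows exclude this. Removing a column or a few rows is a familiar device in high-dimensional statistics (see [7]), where it is usually paired with strong convexity. Here shattering takes the place of strong convexity.

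Section 2 collects notation and two probabilistic estimates. Section 3 gives the geometric properties that we need. Section 4 proves the main theorem, including a version with a penalized residual that is valid for all $N\ge n^{1+\gamma}$. Section 5 obtains (1.4) in that whole range for the decoder (1.1) itself, using block matrices. Section 6 discusses sharpness and limitations.

## 2 Preliminary results and notation

Rescaling $\Phi$ does not affect (1.1), so we work with $A:=\sqrt{pn}\,\Phi$. Its entries are $0$ with probability $1-p$ and $\pm1$ with probability $p/2$ each. Its columns are $A_1,\dots,A_N$. The letter $\theta$ denotes a vector with independent entries of the same law. We write $[n]:=\{1,\dots,n\}$, $\mathbf e_i$ for the coordinate vectors, and $v_J$ for the vector that equals $v$ on $J$ and $0$ elsewhere.

In Sections 2–4 we fix $0<\gamma\le1$ and assume that $N\ge2$, $n$, $0<p\le 1$ and a number $L$ satisfy

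$$\ln N\le L\le\gamma^{-1}\ln(N/n),\qquad n\ge C_0L^2,\qquad d:=pn\ge C_0L . \tag{2.1}$$

If $N\ge n^2$, one can take $L=\ln N$ and $\gamma=1/2$. We put

$$\Lambda:=(dL)^{-1/2}.$$

All constants depend only on $\gamma$, and the unnumbered ones $c,C$ may change from line to line. The constant $C_0$ is chosen last. Increasing it makes $d/L$, $n/L^2$ and $L\ge\ln n$ as large as we please.

We shall often use

$$\mathbb Ee^{\langle v,\theta\rangle}=\prod_i\big(1+p(\cosh v_i-1)\big),\qquad\text{which is at most } e^{p\|v\|_2^2}\text{ if }\|v\|_\infty\le1. \tag{2.2}$$

We also use Chernoff's bounds. If $X$ is a sum of independent $[0,1]$-valued variables and $\mu=\mathbb EX$, then

$$\Pr(X\le\mu/2)\le e^{-\mu/8},\quad \Pr(X\ge2\mu)\le e^{-\mu/3},\quad \Pr(X\ge t)\le2^{-t}\ \ (t\ge6\mu). \tag{2.3}$$

The first bound also holds for hypergeometric $X$.

A family $\mathcal S\subset\{-1,1\}^T$ *shatters* $I\subset T$ if each element of $\{-1,1\}^I$ is the restriction of an element of $\mathcal S$.

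**Pajor's Lemma** [17]: *A family $\mathcal S\subset\{-1,1\}^T$ shatters at least $\#\mathcal S$ subsets of $T$.*

Our first lemma describes the image of one flat vector.

**Lemma 2.1** *Let $m\ge\max\{L,1/p\}$, $\tau>0$, $\sigma:=\sqrt m\,\tau$ and $\rho:=\sqrt p\,\sigma$. Fix $u\in\mathbb R^N$ with $\|u\|_\infty\le\tau$ and $\|u\|_2\le\sigma$. With probability at least $1-2e^{-4L}$,*

$$\|Au\|_\infty\le7\sigma\sqrt L,\qquad \|(Au)_H\|_2\le C\rho\big((n\#H)^{1/4}+L\big)\quad\text{for all }H\subset[n]. \tag{2.4}$$

**Proof:** Applying (2.2) to $\pm\sqrt L\,u/\sigma$ gives $\Pr(|(Au)_i|>7\sigma\sqrt L)\le2e^{-6L}$. A union bound gives the first inequality with failure probability at most $e^{-4L}$.

Applying (2.2) to $\pm u/\rho$ gives $\Pr(|(Au)_i|>t\rho)\le2e^{1-t}$. The coordinates are independent, so the $i$-th largest modulus exceeds $t\rho$ with probability at most $(2e^2n/i)^ie^{-ti}$. Hence, except with probability $ne^{-5L}\le e^{-4L}$, it is at most $\rho(3+\ln(n/i)+5L/i)$ for every $i$. Now sum the squares over $i\le\#H$, using $(3+\ln t)^2\le C\sqrt t$ for $t\ge1$. □

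In place of restricted isometry we use a lower estimate in terms of the norm

$$K(h):=\max\{\langle\varphi,h\rangle:\ \|\varphi\|_\infty\le1,\ \|\varphi\|_2\le p^{-1/2}\}.$$

This is the K-functional between $\ell_1$ and $\ell_2$ at $p^{-1/2}$. Taking $\varphi$ proportional to $h$ gives

$$\|h\|_2\le K(h),\qquad \|h\|_2^2\le K(h)\max\{\|h\|_\infty,\sqrt p\,\|h\|_2\}. \tag{2.5}$$

**Lemma 2.2** *Fix $u\in\mathbb R^N$ and $J_0\subset[n]$ with $\#J_0\ge n/2$. With probability at least $1-e^{-4L}$,*

$$\tfrac d4K(h)\le\|(Ah)_{J_0}\|_1+20\sqrt{dL}\,\big(\|h+u\|_1+\|u\|_2\big)\qquad\text{for all }h\in\mathbb R^N. \tag{2.6}$$

**Proof:** Let $S$ be the support of $\theta\in\mathbb R^N$, and let $\varphi$ attain $K(h)$. By the inequalities of Khintchine, Cauchy–Schwarz and Jensen,

$$\sqrt2\,\mathbb E|\langle\theta,h\rangle|\ge\mathbb E\|h_S\|_2\ge\sum_{l:\,\varphi_l\ne0}|\varphi_lh_l|\,p\,\mathbb E\big(\|\varphi_S\|_2^{-1}\,\big|\,l\in S\big)\ge\frac p{\sqrt2}K(h).$$

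In the last step we used $\mathbb E(\|\varphi_S\|_2^2\mid l\in S)\le2$. Thus $\mathbb E\|(Ah)_{J_0}\|_1\ge\frac d4K(h)$.

Let $P$ be the convex hull of $\pm\mathbf e_1,\dots,\pm\mathbf e_N$ and, if $u\neq0$, of $\pm u/\|u\|_2$. Put

$$Y:=\sup_{h\in P}\big|\,\|(Ah)_{J_0}\|_1-\mathbb E\|(Ah)_{J_0}\|_1\big|,\qquad t:=\tfrac12\sqrt{L/d}\le\tfrac14 .$$

With independent signs $\epsilon_i$, symmetrization and contraction [13, Lemma 6.3 and Theorem 4.12] give

$$\mathbb Ee^{tY}\le\mathbb E\exp\Big(4t\sup_{h\in P}\Big|\sum_{i\in J_0}\epsilon_i(Ah)_i\Big|\Big)\le(2N+2)e^{16t^2d}\le e^{6L}.$$

The middle step applies (2.2) at the vertices of $P$, which are Euclidean unit vectors. Therefore $\Pr(Y>20\sqrt{dL})\le e^{-4L}$. Since $h\in(\|h+u\|_1+\|u\|_2)P$, (2.6) follows by homogeneity. □

## 3 Geometric mapping properties of sparse Bernoulli matrices

As in [5, 14], the image of the $\ell_1$ ball is best studied by duality. We need a version that tolerates $n$ exceptional columns. Let

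$$\kappa:=\gamma L/30,\qquad \mathcal D:=\{\mu\in\mathbb R^n:\ \mathbb Ee^{\kappa\langle\mu,\theta\rangle}\le e^{4\kappa}\}.$$

By (2.2), $\mathcal D$ is preserved when we change the signs of coordinates or decrease their moduli.

**Lemma 3.1** *Each $\mu\in\mathcal D$ can be written as*

$$\mu=\mu'+\mu'',\qquad\|\mu'\|_1\le8,\qquad\|\mu''\|_2\le C\sqrt n\,\Lambda. \tag{3.1}$$

*Moreover, $\|\mu\|_1\le Cn\Lambda$ and $\Pr(|\langle\mu,\theta\rangle|>4+120/\gamma)\le2e^{-4L}$.*

**Proof:** With $\psi(t):=\ln(1+p(\cosh t-1))$, we have $\sum_i\psi(\kappa\mu_i)\le4\kappa$. If $|t|\ge2\ln(2/p)$, then $\psi(t)\ge\ln(pe^{|t|}/2)\ge|t|/2$. Otherwise $pt^2\le5$, and $\psi(t)\ge\ln(1+pt^2/2)\ge pt^2/5$. Splitting the coordinates accordingly gives $\|\mu'\|_1\le8$ and $\|\mu''\|_2^2\le20/(p\kappa)=(600/\gamma)n\Lambda^2$.

The $\ell_1$ bound follows because $n\Lambda\ge1$. The last claim is Markov's inequality. □

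The next proof starts from the floating body viewpoint of [10] and continues with the classical iteration of Hoffmann-Jørgensen.

**Theorem 3.2** *With probability at least $1-e^{-4L}$, the set $\mathcal D$ contains every $\mu\in\mathbb R^n$ such that $\|\mu\|_\infty\le2$ and $|\langle\mu,A_l\rangle|>1$ for at most $n$ indices $l$.*

**Proof:** We use the relative deviation inequality of Vapnik and Chervonenkis (see [1]). For a class of sets of VC dimension $\nu$ and the empirical measure $P_N$ of $N$ independent samples from $P$, it says that

$$\Pr\Big(\sup_H\frac{P(H)-P_N(H)}{\sqrt{P(H)}}>\varepsilon\Big)\le4(2N+1)^\nu e^{-N\varepsilon^2/4}.$$

Apply it to the columns of $A$ and to half-spaces, for which $\nu=n+1$. Take $\varepsilon=\sqrt q/2$, where $q:=e^{-\gamma L/4}$. Since $Nq\ge ne^{3\gamma L/4}$, the right side is at most $e^{-4L}$. Also $n/N\le q/2$. So, off the exceptional event, each $\mu$ in the statement satisfies

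$$\Pr{}_\theta(|\langle\mu,\theta\rangle|>1)\le2q .$$

Let $S_i:=\mu_1\theta_1+\dots+\mu_i\theta_i$. For any $i\ge0$, Lévy's inequality, with the summands reordered, gives $\Pr(\max_{l>i}|S_l-S_i|>1)\le4q\le e^{-6\kappa}$. The increments have modulus at most $2$. Hence when $|S_i|$ first exceeds $3(t-1)$, it is at most $3t-1$. Stopping at that time and using induction, we get

$$\Pr\big(\max_i|S_i|>3t\big)\le e^{-6\kappa t},\qquad t=0,1,2,\dots$$

It follows that $\mathbb Ee^{\kappa|S_n|}\le\sum_{t\ge0}e^{3\kappa(t+1)-6\kappa t}\le e^{4\kappa}$. □

The second mapping property will let us replace the constraint in (1.1) by a penalty. Its proof is Wendel's argument [19].

**Lemma 3.3** *Suppose $pN\ge16n$. With probability at least $1-e^{-4L}$, each $r\in\mathbb R^n$ equals $Az$ for some $z$ with $\|z\|_1\le\|r\|_1$.*

**Proof:** It suffices to treat $r=\mathbf e_i$. Except with probability $e^{-2n}$, the support $S$ of row $i$ has size $\nu\ge8n$. Condition on $S$ and on the other rows, and let $v_l$ be $A_l$ with its $i$-th coordinate set to zero. For $l\in S$ we have $A_{il}A_l=\mathbf e_i+A_{il}v_l$. So it is enough that $0$ lie in the convex hull of the vectors $A_{il}v_l$, $l\in S$.

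If it does not, there is a $\mu$ with $A_{il}\langle\mu,v_l\rangle>0$ for all $l\in S$. Since $\nu$ hyperplanes cut $\mathbb R^n$ into at most $(e\nu/n)^n$ cells, this has probability at most $2^{-\nu}(e\nu/n)^n\le e^{-2n}$. Finally, $2ne^{-2n}\le e^{-4L}$. □

## 4 Instance optimality for sparse Bernoulli

We study the linear program

$$\bar x\in\operatorname*{argmin}_{z\in\mathbb R^N}\ \|z\|_1+2\|Az-Ax\|_1 . \tag{4.1}$$

On the event of Lemma 3.3, correcting a nonzero residual strictly lowers this objective. In that case (4.1) and (1.1) have the same minimizers.

Fix $x$ and let $m:=\lfloor n/(800^2L)\rfloor$, so that $m\ge\max\{L,1/p\}$. We split $x$ at a level $\tau$, as follows.

- If $x$ has at most $m$ nonzero coordinates, put $\tau:=0$ and $g:=\operatorname{sign}x$.
- Otherwise choose $\tau>0$, by continuity, so that $\sum_l\min\{x_l^2/\tau^2,1\}=m$. Put $g_l:=\operatorname{sign}(x_l)\min\{|x_l|/\tau,1\}$.

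In both cases define

$$u:=\tau g,\qquad x':=x-u,\qquad\sigma:=\sqrt m\,\tau,\qquad\rho:=\sqrt p\,\sigma,\qquad b:=m\tau .$$

Then $x'$ has at most $m$ nonzero coordinates, and

$$\langle g,x\rangle=\|x'\|_1+b,\qquad\|u\|_2=\sigma\le b,\qquad\tau\le\rho,\qquad n\Lambda\rho=\sqrt{n/L}\,\sigma\le Cb. \tag{4.2}$$

Since $m\tau^2\le k\tau^2+\sigma_k(x)^2$, we also have

$$\sigma\le\sqrt2\,\sigma_k(x),\qquad k\le m/2. \tag{4.3}$$

We shall delete some rows and perturb the data in others. For $J\subset[n]$ and $w\in\mathbb R^n$, let

$$F_{J,w}(h):=\|x+h\|_1-\|x'\|_1+2\|(Ah+w)_J\|_1 .$$

The errors $\bar x-x$ in (4.1) are exactly the minimizers of $F:=F_{[n],0}$.

**Lemma 4.1** *Suppose that (2.6) holds, that $J\supset J_0$, and that $w$ vanishes on $J_0$. Then, for all $h$,*

$$F_{J,w}(h)\ge\tfrac18\big(b+\|h+u\|_1\big),\qquad F_{J,w}(h)\ge\sqrt{pm}\,K(h). \tag{4.4}$$

**Proof:** Put $v:=h+u$, $r:=\|(Ah)_{J_0}\|_1$ and $Y:=\sqrt{pm}\,K(h)$. By (2.6),

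$$Y\le80\sqrt{mL/n}\,(r+\|v\|_1+b)\le\tfrac1{10}(r+\|v\|_1+b).$$

Since $pm\ge1$, we have $|\langle\varphi,h\rangle|\le Y$ whenever $\|\varphi\|_\infty\le1$ and $\|\varphi\|_2^2\le m$. Taking $\varphi=g$ gives

$$\|x+h\|_1-\|x'\|_1\ge\langle g,x+h\rangle-\|x'\|_1\ge b-Y .$$

Let $S$ be the support of $x'$. Taking $\varphi=\operatorname{sign}h_S$ gives $\|v_S\|_1\le Y+b$. As $x+h=x'+v$, it follows that

$$\|x+h\|_1-\|x'\|_1\ge\|v\|_1-2\|v_S\|_1\ge\|v\|_1-2Y-2b .$$

Average these two bounds with weights $3/4$ and $1/4$. We obtain

$$F_{J,w}(h)\ge\tfrac14(b+\|v\|_1)-\tfrac54Y+2r\ge\tfrac18(r+\|v\|_1+b),$$

which gives both claims. □

If $\tau=0$, then $F(0)=0$, and (4.4) with $J_0=[n]$ shows that $\bar x=x$. From now on we assume $\tau>0$.

Fix an index $j$ and a number $s\ge2\tau$, and define

$$Q_j:=\{h:\|h\|_\infty\le s,\ h_j=0\},\qquad V(J,w)=V_j(J,w):=\min_{h\in Q_j}F_{J,w}(h).$$

The function $V$ increases with $J$ and does not involve the column $A_j$. By the minimax theorem, there is a vector $\lambda$ supported in $J$, with $\|\lambda\|_\infty\le2$, such that

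$$V(J,w)\le\|x+h\|_1-\|x'\|_1+\langle\lambda,Ah+w\rangle\qquad\text{for all }h\in Q_j. \tag{4.5}$$

We call any such $\lambda$ a *multiplier* for $(J,w)$. It satisfies

$$V(J,w+w')\ge V(J,w)+\langle\lambda,w'\rangle,\qquad w'\in\mathbb R^n. \tag{4.6}$$

Let $u^j:=u-u_j\mathbf e_j$. For a set $J_0$ with $\#J_0\ge n/2$, we say that $A$ is *good for $J_0$* if (2.4) holds for $u^j$, (2.6) holds for $u$ and $J_0$, and the conclusion of Theorem 3.2 holds. This fails with probability at most $4e^{-4L}$.

We call $(J,w)$ *admissible for $J_0$* if $J\supset J_0$, $w$ vanishes on $J_0$, and $|\langle\mu,w\rangle|\le b/100$ for all $\mu\in\mathcal D$. The next lemma shows that the multipliers of such a pair are neither too large nor too small.

**Lemma 4.2** *There are constants $C_1\ge1$ and $0<\alpha\le1$, independent of $s$, with the following property. Suppose that $A$ is good and $(J,w)$ is admissible for $J_0$. Then $V(J,w)\le C_1b$. Moreover, each multiplier $\lambda$ for $(J,w)$ lies in $2\mathcal D$ and has at least $\alpha n$ coordinates with $|\lambda_i|\ge\alpha\Lambda$.*

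**Proof:** Let $y:=Au^j$. By (2.4), (3.1) and (4.2), we have $\|y\|_1\le Cn\rho$ and

$$|\langle\mu,y_H\rangle|\le Cb\big((\#H/n)^{1/4}+L/\sqrt n\big),\qquad\mu\in\mathcal D,\ H\subset[n]. \tag{4.7}$$

Let $t$ be the maximum of $1$ and the $(n+1)$-st largest of the numbers $|\langle\lambda,A_l\rangle|$. Theorem 3.2 gives $\lambda/t\in\mathcal D$, so $|\langle\lambda,w-y\rangle|\le Ctb$.

If $t>1$, choose a set $U$ of $n$ indices $l\ne j$ with $|\langle\lambda,A_l\rangle|\ge t$. Insert the vector

$$h=-u^j-\tau\sum_{l\in U}\operatorname{sign}\langle\lambda,A_l\rangle\,\mathbf e_l\ \in Q_j$$

into (4.5). Since $V(J,w)\ge0$ by (4.4), we get $n\tau(t-1)\le\tau+Ctb$. As $n\tau\ge Lb$ and $L$ is large, this forces $t\le2$. Thus $\lambda\in2\mathcal D$.

Next insert $h=-u^j$ into (4.5). Together with (4.4), this gives

$$b/8\le V(J,w)\le b/m+b/50+|\langle\lambda,y\rangle|\le C_1b .$$

In particular, $|\langle\lambda,y\rangle|\ge b/12$. Let $H:=\{i:|\lambda_i|\ge\alpha\Lambda\}$. If $\#H<\alpha n$, then (4.7) yields

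$$b/12\le\alpha\Lambda\|y\|_1+|\langle\lambda,y_H\rangle|\le Cb\big(\alpha^{1/4}+L/\sqrt n\big).$$

This is false when $\alpha$ is small and $C_0$ is large. □

We record a consequence of (4.4). If $F_{J,w}(h)\le C_1b$, then $K(h)\le C_1\rho/p$. By (2.5), such an $h$ satisfies

$$\|h\|_2\le C_1\rho/p,\qquad p\|h\|_2^2\le C_1\rho\max\{\|h\|_\infty,C_1\rho\}. \tag{4.8}$$

So it remains to bound the largest coordinate of the error when $p$ is small. The following lemma is the main step.

**Lemma 4.3** *There are constants $M\ge 4C_1$ and $p_0>0$ such that, for $p\le p_0$, $s=M\rho$, each $j$ and either sign,*

$$\Pr\big(V([n],\pm sA_j)\le V([n],0)+s\big)\le e^{-3L}. \tag{4.9}$$

**Proof:** We choose the constants in the following order.

1. Put $c_1:=\alpha^2/32$, and take $0<\beta\le\min\{1/8,\alpha/2\}$ with $\beta\ln(2e/\beta)\le\alpha/256$.
2. Using the $\ell_1$ bound of Lemma 3.1, take $D$ so that each vector in $2\mathcal D$ has at most $\beta n/6$ coordinates of modulus greater than $D\Lambda$.
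3. Put $\varepsilon:=c_1/(2D)$ and $M:=4C_1e^{3/\varepsilon}$.
4. If $w$ has at most $2d$ nonzero coordinates and $\|w\|_\infty\le s$, then (3.1) and (4.2) give
$$|\langle\mu,w\rangle|\le s\big(8+C\Lambda\sqrt{nd}\big)\le CM\sqrt p\,b,\qquad\mu\in\mathcal D. \tag{4.10}$$
Take $p_0\le1/4$ so that the right side is at most $b/100$ for $p\le p_0$.

Since $V$ does not involve $A_j$, we may replace $\pm A_j$ in (4.9) by a vector $\theta$ independent of $A$. Let $T$ be the support of $\theta$. Let $Z$ be a uniformly random subset of $[n]$, independent of $A$ and $\theta$. For $W\subset T$, define

$$I_W:=(T\setminus W)\cap Z,\qquad R_W:=(T\setminus W)\setminus Z,\qquad J_W:=[n]\setminus R_W,\qquad w_W:=s\theta_W .$$

Thus we perturb the rows in $W$ and delete those in $R_W$. For $I\subset J_W\setminus W$, let

$$G_W(I):=\max_{\zeta\in\{-1,1\}^I}V(J_W,w_W+s\zeta)-V(J_W,w_W),$$

where $\zeta$ is extended by zero. Finally, choose a multiplier $\lambda$ for $([n],0)$ as a function of $A$ alone, and put

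$$H:=\{i:|\lambda_i|>D\Lambda\},\qquad W^*:=T\cap H .$$

*Step 1: Shattering.* Condition on $A$, $T$ and $\theta_H$. This determines the family

$$\mathcal S:=\big\{\zeta\in\{-1,1\}^{T\setminus H}:\ V([n],w_{W^*}+s\zeta)\le V([n],0)+s\big\}.$$

The restriction of $\theta$ to $T\setminus H$ is uniformly distributed. So the event in (4.9) has conditional probability $2^{-\#(T\setminus H)}\#\mathcal S$. The set $I_{W^*}$ is a uniformly random subset of $T\setminus H$. By Pajor's Lemma, it is shattered by $\mathcal S$ with at least this probability.

Suppose it is shattered. Then the pattern attaining the maximum in $G_{W^*}(I_{W^*})$ extends to an element of $\mathcal S$. Since deleting rows cannot increase $V$, we get

$$G_{W^*}(I_{W^*})\le V([n],0)-V(J_{W^*},w_{W^*})+s. \tag{4.11}$$

It therefore suffices to show that (4.11) has probability at most $e^{-3L}$.

*Step 2: Typical behavior.* By (2.3), except with probability $2e^{-d/16}$,

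$$\#T\le2d,\qquad\#(T\cap Z)\ge d/4. \tag{4.12}$$

Given such $\theta$ and $Z$, the set $J_0:=[n]\setminus T$ has at least $n/2$ elements, and $A$ is good for $J_0$ except with probability $4e^{-4L}$. By (4.10), the pair $([n],0)$ and all pairs $(J_W,w_W)$ are admissible for $J_0$. So Lemma 4.2 applies to all of them. In particular, $\lambda\in2\mathcal D$.

Now condition instead on any $A$ for which $\lambda\in2\mathcal D$. Then $\#H\le\beta n/6$ and $\lambda_H\in2\mathcal D$. By (2.3) and Lemma 3.1, except with probability $2^{-\beta d}+2e^{-4L}$,

$$\#W^*\le\beta d,\qquad|\langle\lambda_H,\theta\rangle|\le C_2:=8+240/\gamma. \tag{4.13}$$

The set $W^*$ depends on $A$, and we deal with this by a union bound. In Steps 3 and 4 we condition on $\theta$ and $Z$ satisfying (4.12), and we fix $W\subset T$ with $\#W\le\beta d$. There are at most $(2e/\beta)^{\beta d}\le e^{\alpha d/256}$ such sets, and each has $\#I_W\ge d/8$. The matrix $A$ retains its original law.

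*Step 3: Some sign pattern is expensive.* Let $\mathcal U$ be the event that $(J_W,w_W)$ has a multiplier with at least $\alpha n$ coordinates of modulus at least $\alpha\Lambda$. Both $\mathcal U$ and the law of $A$ are invariant under permutations of the rows indexed by $J_W\setminus W$. Hence

$$\Pr\big(\mathcal U\text{ and }G_W(I)<c_1\Lambda ds\big)$$

is the same for all $I\subset J_W\setminus W$ with $\#I=\#I_W$. We may thus estimate it by choosing such an $I$ uniformly at random.

For a fixed $A$ in $\mathcal U$, at least $\alpha n-\beta d\ge\alpha n/2$ of the large coordinates lie in $J_W\setminus W$. The number of them in $I$ is hypergeometric, with mean at least $\alpha d/16$. It is therefore at least $\alpha d/32$, except with probability $e^{-\alpha d/128}$. In that case (4.6), with $\zeta$ matching the signs of the multiplier, gives $G_W(I)\ge c_1\Lambda ds$.

Good matrices belong to $\mathcal U$ by Lemma 4.2. So, after discarding an event of probability at most $e^{-\alpha d/256}$, every good $A$ satisfies

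$$G_W(I_W)\ge c_1\Lambda ds\qquad\text{for all }W\subset T\text{ with }\#W\le\beta d. \tag{4.14}$$

*Step 4: The deleted rows have a small residual.* Choose $h^W\in Q_j$ attaining $V(J_W,w_W)$, as a function of the rows in $J_W$ only. If $A$ is good, then Lemma 4.2 and (4.8) give

$$p\|h^W\|_2^2\le C_1s^2/M. \tag{4.15}$$

This inequality depends only on the rows in $J_W$. Condition on those rows and assume that it holds. Put $t:=3/\varepsilon$. We have $\cosh(tv)-1\le e^tv^2$ for $|v|\le1$. So for $i\in R_W$, (2.2) gives

$$\mathbb E\exp\big(t|(Ah^W)_i|/s\big)\le2\exp(C_1e^t/M)=2e^{1/4}\le e .$$

These rows are independent and $\#R_W\le2d$. Hence $\|(Ah^W)_{R_W}\|_1>\varepsilon ds$ has conditional probability at most $e^{2d-3d}=e^{-d}$. After discarding an event of probability at most $e^{-d/2}$, every good $A$ satisfies

$$\|(Ah^W)_{R_W}\|_1\le\varepsilon ds\qquad\text{for all }W\subset T\text{ with }\#W\le\beta d. \tag{4.16}$$

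*Step 5: Conclusion.* The discarded events have total probability at most $6e^{-4L}+5e^{-cd}\le e^{-3L}$. Outside them we may take $W=W^*$ in (4.14) and (4.16). Insert $h^W$ into (4.5) for the pair $([n],0)$. Since $\|\lambda\|_\infty\le2$ and $R_W\cap H=\emptyset$,

$$\begin{aligned}V([n],0)&\le\|x+h^W\|_1-\|x'\|_1+\langle\lambda_{J_W},Ah^W+w_W\rangle-\langle\lambda,w_W\rangle+\langle\lambda_{R_W},Ah^W\rangle\\&\le V(J_W,w_W)+C_2s+D\Lambda\varepsilon ds .\end{aligned}$$

If (4.11) held, this and (4.14) would give

$$c_1\Lambda d\le1+C_2+\tfrac12c_1\Lambda d .$$

That is impossible for large $C_0$, because $\Lambda d=\sqrt{d/L}\ge\sqrt{C_0}$. □

We can now prove the main result.

**Theorem 4.4** *For each $0<\gamma\le1$ there are constants $C_0,C_3,a>0$ such that the following holds under (2.1). For each $x\in\mathbb R^N$, with probability at least $1-e^{-L}$, every minimizer $\bar x$ of (4.1) satisfies*

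$$\|x-\bar x\|_2\le C_3\sigma_k(x),\qquad\|x-\bar x\|_\infty\le C_3\sqrt p\,\sigma_k(x),\qquad k\le an/L. \tag{4.17}$$

*If $pN\ge16n$, and in particular if $N\ge n^2$, the same is true for every minimizer of (1.1).*

**Proof:** Take $a:=1/(4\cdot800^2)$, so that (4.3) applies. The case $\tau=0$ was settled after Lemma 4.1. For $\tau>0$, let $s:=M\rho$ and let $h=\bar x-x$ be any minimizer of $F$.

Except with probability $4e^{-4L}$, the matrix $A$ is good for $J_0=[n]$ and $j=1$. Then $F(h)\le V_1([n],0)\le C_1b$, so $h$ satisfies (4.8). If $p>p_0$, this already gives $\|h\|_\infty\le\|h\|_2\le C_1\sqrt p\,\sigma/p_0$, and (4.17) follows.

Let $p\le p_0$. Except with probability $2Ne^{-3L}\le2e^{-2L}$, the event in (4.9) occurs for no $j$ and neither sign. Let $h^0$ minimize $F$ on the cube $[-s,s]^N$. A point $z$ on the boundary of the cube has $z_j=\pm s$ for some $j$, and $z-z_j\mathbf e_j\in Q_j$. Therefore

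$$F(z)\ge V_j([n],z_jA_j)-s>V_j([n],0)\ge F(h^0).$$

If $\|h\|_\infty\ge s$, the segment from $h^0$ to $h$ would contain a boundary point $z$, and convexity would give $F(z)\le F(h^0)$. Hence $\|h\|_\infty<M\sqrt p\,\sigma$. Then (4.8) gives $\|h\|_2^2\le C_1M\sigma^2$, and (4.17) follows from (4.3).

The last assertion follows from Lemma 3.3. The total failure probability is at most $5e^{-4L}+2e^{-2L}\le e^{-L}$. □

## 5 A generalization to block matrices

For the decoder (1.1), the condition $N\ge n^2$ can be relaxed by a small change in the random family.

**Theorem 5.1** *For each $0<\gamma\le1$ there are $C,c>0$ with the following property. If $N\ge\max\{2,n^{1+\gamma}\}$ and $n\ge C\ln^2N$, there is a random $n\times N$ matrix with entries in $\{0,\pm1\}$ such that, for each $x\in\mathbb R^N$, the following holds with probability at least $1-1/N$. Every column has at most $C\ln N$ nonzero entries, and every minimizer of (1.1) satisfies*

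$$\|x-\bar x\|_2\le C\sigma_k(x),\qquad\|x-\bar x\|_\infty\le C\sqrt{\frac{\ln N}n}\,\sigma_k(x),\qquad k\le\frac{cn}{\ln N}.$$

**Proof:** The hypotheses force $N$ to be large. Put $L:=3\ln N$. If $N\ge n^2$, apply Theorem 4.4 with $p=C_0L/n$, and bound the column supports by (2.3).

Otherwise, let

$$n_0:=\lfloor\sqrt{N/n}\rfloor\ge\tfrac12N^{\gamma/4},\qquad B:=\lfloor n/n_0\rfloor,$$

so that $n/2\le Bn_0\le n$. Assign the $N$ coordinates independently and uniformly to $B$ groups. Measure each group by its own sparse Bernoulli matrix with $n_0$ rows and $p=C_0L/n_0$, where $C_0$ corresponds to the parameter $\gamma/15$. Any remaining rows are zero. Problem (1.1) then splits into one problem for each group.

With $a$ as in Theorem 4.4, let $k_0:=\lfloor an_0/L\rfloor$ and $k:=\lfloor Bk_0/12\rfloor\ge cn/\ln N$. It suffices to treat this $k$. Outside its $2k$ largest coordinates, $x$ satisfies $x_l^2\le\sigma_k(x)^2/k$. So (2.3) shows that, except with probability $3Be^{-ck_0}\le N^{-2}$, each group has the following three properties.

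- It has at least $N/(2B)\ge n_0^2$ members.
- It contains at most $k_0$ of the $2k$ largest coordinates.
- The squares of its other coordinates sum to at most $6\sigma_k(x)^2/B$.

Given such an assignment, Theorem 4.4 applies to (1.1) in each group, with parameter $\gamma/15$. Except with probability $Be^{-L}\le N^{-2}$, the error in every group has $\ell_2$-norm at most $C\sigma_k(x)/\sqrt B$ and $\ell_\infty$-norm at most $C\sqrt{p/B}\,\sigma_k(x)$. Summing squares and using $p/B\le2C_0L/n$ gives the two bounds. Finally, by (2.3), all columns have at most $2C_0L$ nonzero entries, except with probability $N^{-2}$. □

## 6 Remarks

**The density is sharp.** For $p\le1/2$, a given column of $A$ vanishes with probability $(1-p)^n\ge e^{-2d}$. Recovering $x=\mathbf e_1$ by (1.1) with probability $1-1/N$ therefore requires $d\ge\frac12\ln N$. If $d\le\frac14\ln k$, then one of $k$ given columns vanishes with probability at least $1-e^{-\sqrt k}$. So when $k$ is a power of $N$, even a constant success probability requires $d\ge c\ln N$.

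**No uniform estimate lies behind Theorem 4.4.** Let $N\ge n^2$ and $d\asymp\ln N$. The proof of Lemma 3.3 applies to the columns $A_2,\dots,A_N$. With high probability it gives $A_1=Az$ with $z_1=0$ and $\|z\|_1\le2d$. The kernel vector $h=\mathbf e_1-z$ has $\|h\|_2\ge1$ and $\|h\|_1\le2d+1$. Thus (1.3) fails beyond order $k\asymp\ln^2N$. So does the Restricted Isometry Property, for every matrix with the same kernel. Theorem 4.4 nevertheless reaches order $n/\ln N$.

**Constants close to one.** Suppose $\|x-\bar x\|_\infty\le\delta$, and let $\hat x$ retain the $2k$ largest coordinates of $\bar x$. The argument that Price and Woodruff [18] use for CountSketch gives $\|x-\hat x\|_2^2\le\sigma_k(x)^2+Ck\delta^2$. Hence (1.4) implies

$$\|x-\hat x\|_2^2\le\Big(1+\frac{Ck\ln N}n\Big)\sigma_k(x)^2 .$$

One linear program serves all $k\le an/\ln N$ at once.

**What is not proved.** For independent entries and the decoder (1.1), we need $pN\ge16n$. This condition enters only through Lemma 3.3, and we do not know whether Theorem 4.4 needs it. Our results also do not cover the regime $N=n^{1+o(1)}$.
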